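\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\K}{\mathcal K}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\Box$}

\title{\bf The infimum value of the concentration probability for distributions with a convex Stein kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Laplace distribution and Student's $t$ distribution both have a convex Stein kernel. We study the infimum of $P(|X-E(X)|\le y\sqrt{\Var(X)})$ over all distributions with this property and finite variance. For $0<y\le 1$ it equals the infimum over the Gamma distributions, and it equals the normal value $2\Phi(y)-1$ exactly when $y\ge 0.5364\ldots$. In particular, every such distribution, infinitely divisible or not, has at least $68.26\%$ of its mass within one standard deviation of its mean. For symmetric distributions we treat all $y>0$. There the infimum equals the infimum over an explicit one-parameter family containing the Laplace distribution, and it equals the normal value exactly when $y\le 1.5783\ldots$.
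\end{abstract}

\section{Introduction and main results}

This paper asks how small the probability of lying within $y$ standard deviations of the mean can be. For a random variable $X$ with finite positive variance, write
$$
P_X(y):=P\left(|X-E(X)|\le y\sqrt{\Var(X)}\right),\qquad y>0.
$$
The model for such questions is Tomaszewski's conjecture, proved by Keller and Klein \cite{KK}: the infimum of $P_X(1)$ over weighted sums of independent Rademacher variables is $1/2$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The following results are closest to ours.

\begin{itemize}
\item Sun et al. \cite{SHSa} proved that $P_X(1)>2\Phi(1)-1$ for the {\it Gamma distribution}. They showed by examples that the corresponding inequality can fail at $y=0.5$ and at $y=2$.

\item Sun et al. \cite{SHSb} proved the inequality at $y=1$ for the {\it Laplace, Gumbel, logistic, Pareto, infinitely divisible Weibull, log-normal, Student's $t$} and {\it inverse Gaussian distributions}. They showed that infinite divisibility alone does not imply it, and asked how far it extends to distributions that are not infinitely divisible.

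\item Sun et al. \cite{SHSc} conjectured the inequality at $y=1$ for the {\it $F$ distribution}, and proved it for at most four numerator degrees of freedom.

\item Hu et al. \cite{HHHL} considered all $y>0$ for the {\it Laplace} and {\it Student's $t$ distributions}. For the former, $P_X(y)=1-e^{-\sqrt2y}$. For the latter, the infimum is $2\Phi(y)-1$ if $y\le1$. For $y>1$ they reduced it to a finite minimum, whose form changes at $y=\sqrt3$.

\item Sharp bounds of Chebyshev type are known for {\it unimodal distributions} \cite{IKH} and for {\it log-concave distributions} \cite{GZ,Pin}. Both classes contain the uniform distribution, for which $P_X(1)<2\Phi(1)-1$.
\end{itemize}

The proofs in \cite{HHHL,SHSa,SHSb,SHSc} treat one parametric family at a time. This suggests a question.

{\it Which property, common to the Laplace and Student's $t$ distributions, makes them more concentrated than the normal distribution, and what is the infimum of $P_X(y)$ over all distributions with that property?}

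Let $X$ have finite variance and a density $f$ which is continuous and positive on an open interval $J$ and zero elsewhere. The {\it Stein kernel} of $X$ (see \cite{CP,St}) is
$$
\tau_X(x):=\frac1{f(x)}\int_x^\infty (t-E(X))f(t)\,dt,\qquad x\in J.
$$
It satisfies $E\tau_X(X)=\Var(X)$ and $\tau_{aX+b}(ax+b)=a^2\tau_X(x)$ for $a\ne0$. For the standard Laplace distribution it is $1+|x|$. For Student's $t$ distribution with $v>2$ degrees of freedom it is $(v+x^2)/(v-1)$. Both functions are convex.

Let $\K$ be the class of all $X$ as above for which $\tau_X$ is convex on $J$. Let $\K_s$ consist of the members of $\K$ that are symmetric about their mean. Define
$$
T(y):=\inf_{X\in\K}P_X(y),\qquad T_s(y):=\inf_{X\in\K_s}P_X(y).
$$
Bounds on the size of the Stein kernel are known to give tail estimates \cite{NV,Sau}. We restrict only its shape.

\begin{prop}\label{prop}
(i) The class $\K$ contains the normal, Gamma, Laplace, Student's $t$, $F$, Pareto, logistic, Gumbel, log-normal and inverse Gaussian distributions, and the Weibull distributions with shape parameter at most $1$, whenever the variance is finite.\\
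(ii) The class $\K_s$ contains distributions that are not infinitely divisible.
\end{prop}

Let $G_\alpha$ be a Gamma random variable with shape $\alpha>0$ and scale $1$, and put
$$
y_0:=\tfrac12\sqrt{11-\sqrt{97}}=0.5364\ldots.
$$

\begin{thm}\label{thm1}
Let $0<y\le1$. Then\\
(i) $T(y)=\inf_{\alpha>0}P_{G_\alpha}(y)$;\\
(ii) $T(y)=2\Phi(y)-1$ if and only if $y\ge y_0$;\\
(iii) if $y\ge y_0$, then $P_X(y)>2\Phi(y)-1$ for every $X\in\K$ that is not normal.
\end{thm}

\begin{rem}
At $y=1$, Theorem \ref{thm1} and Proposition \ref{prop} give a single explanation of the inequalities in the first three items above, including the $F$ distribution with any degrees of freedom for which the variance is finite. They also show that infinite divisibility is not needed.

The other two infima considered in \cite{HHHL} vanish on $\K$. For $1-P_X(y)$ this is already so for the Gamma distributions \cite{HST}. For $P(X\le yE(X))$, use the Laplace distributions if $y\ne1$, and $-G_\alpha$ with $\alpha\to0$ if $y=1$.
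\end{rem}

In the symmetric case the extremal family is different. For $\alpha>0$, let $D_\alpha$ have density proportional to
$$
(\alpha+|x|)^{\alpha-1}e^{-|x|},\qquad x\in\mathbb R.
$$
Its Stein kernel is $\alpha+|x|$, and $D_1$ is a Laplace random variable. Put $\bar\Phi:=1-\Phi$, $h:=\varphi/\bar\Phi$, $c:=h(0)=\sqrt{2/\pi}$ and
$$
\Psi(y):=y^2-\frac32cy-1+\frac{c}{h(y)}.
$$
Since $1/h(y)=\int_0^\infty e^{-yx-x^2/2}dx$, the function $\Psi$ is strictly convex. Also $\Psi(0)=0$ and $\Psi'(0)<0$. Hence $\Psi$ has a unique positive zero $y_1$, and $1.5783<y_1<1.5784$.

\begin{thm}\label{thm2}
(i) $T_s(y)=\inf_{\alpha>0}P_{D_\alpha}(y)$ for every $y>0$;\\
(ii) $T_s(y)=2\Phi(y)-1$ if and only if $0<y\le y_1$;\\
(iii) $\displaystyle\lim_{y\to\infty}y^2(1-T_s(y))=\max_{u>0}\,u^2\int_u^\infty\frac{e^{-x}}x\,dx\approx0.229$.
\end{thm}

\begin{rem}
(i) The constant $y_1$ is the counterpart for $\K_s$ of the constant $\sqrt3$ in \cite{HHHL}. Theorem \ref{thm2}(ii) also evaluates the finite minimum obtained there for Student's $t$ distribution when $1<y\le y_1$: it is $2\Phi(y)-1$.

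(ii) Without symmetry, we do not determine $T(y)$ for $y>1$. Since $T\le T_s$, we have $T(y)<2\Phi(y)-1$ for $y>y_1$. We do not know whether $T(y)=2\Phi(y)-1$ throughout $(1,y_1]$.
\end{rem}

Both proofs replace the kernel by a suitable chord. Section 2 proves Theorem \ref{thm1} and Section 3 proves Theorem \ref{thm2}. The lemmas stated in these sections, and Proposition \ref{prop}, are proved in Section 4.

\section{Proof of Theorem \ref{thm1}}

Let $X\in\K$ be centered, and put $g(x):=\int_x^\infty tf(t)\,dt$. On $J$ we have $g=\tau_Xf>0$ and $g'/g=-x/\tau_X$. This gives the known formula (cf. \cite{NV,St})
\begin{equation}\label{dens}
f(x)=\frac{g(0)}{\tau_X(x)}\exp\left(-\int_0^x\frac{t\,dt}{\tau_X(t)}\right),
\end{equation}
so $\tau_X$ determines the law of $X$. Since $g$ tends to $0$ at both ends of $J$, the convex function $\tau_X$ tends to $0$ at a finite end. We set $\tau_X=0$ outside $J$, and obtain a convex function on $\mathbb R$.

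If $\ell(x)=a+bx$ with $a>0$, then $\ell^+:=\max\{\ell,0\}$ is the kernel of a centered variable with variance $a$. This variable is normal if $b=0$. Otherwise it is $b(G_\alpha-\alpha)$ with $\alpha=a/b^2$.

Let $Y_\pm$ be positive random variables with densities $xf(\pm x)/g(0)$, $x>0$. Then $P(Y_\pm>x)=g(\pm x)/g(0)$, and $Y_\pm$ has hazard rate $x/\tau_X(\pm x)$. We call the two pairs $(\tau_X(\pm\,\cdot),Y_\pm)$, with the kernel restricted to $[0,\infty)$, the {\it halves} of $X$.

For $y>0$, $A<1$ and $\lambda\ge0$ with $A+\lambda>0$, define
$$
\kappa(x):=\frac{\mathbf 1_{\{x>y\}}-A}{x}-\lambda x,\qquad x>0.
$$
Then
\begin{equation}\label{lag}
P(|X|>y)-A-\lambda\Var(X)=g(0)\left[E\kappa(Y_+)+E\kappa(Y_-)\right].
\end{equation}
For a half $(\tau,Y)$, put $W(x):=E[\kappa(Y)-\kappa(x);\,Y>x]$. This function is continuous on $(0,y]$, and
\begin{equation}\label{Wder}
W'(x)=\left(\lambda-\frac A{x^2}\right)P(Y>x),\qquad 0<x<y.
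\end{equation}
If $\lambda=0$, then $\kappa(t)>\kappa(x)$ whenever $x\le y$ and $t>x$. Hence
\begin{equation}\label{Wzero}
W>0\ \text{ on }(0,y]\qquad\text{if }\lambda=0\text{ and }\tau(y)>0.
\end{equation}

We need four lemmas. The first adapts to a half-line the comparison of two distributions through their Stein kernels (cf. \cite{LRS}).

\begin{lemma}\label{comp}
Let $(\tau,Y)$ and $(\tau_0,Y_0)$ be halves of centered members of $\K$, and let $W$ be defined from $Y$. Assume one of the following:\\
(a) $\tau(y)>0$, $(\tau_0-\tau)W\ge0$ on $(0,y)$, and $\tau_0\le\tau$ on $[y,\infty)$;\\
(b) $\tau(y)=\tau_0(y)=0$, $\tau_0\ge\tau$, and $A\ge\lambda y^2$.\\
Then $E\kappa(Y_0)\ge E\kappa(Y)$, with equality only if $\tau_0=\tau$.
\end{lemma}

Put $q(y):=2\bar\Phi(y)$ and $Q(y):=\sup_{\alpha>0}(1-P_{G_\alpha}(y))$. The function $Q$ is nonincreasing, and $Q\ge q$ by the central limit theorem.

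\begin{lemma}\label{gam}
If $y_0\le y\le1$, then $P_{G_\alpha}(y)>2\Phi(y)-1$ for all $\alpha>0$, and so $Q(y)=q(y)$. If $0<y<y_0$, then $q(y)<Q(y)<1$.
\end{lemma}

\begin{lemma}\label{line}
For each $y\in(0,1]$ there is $\lambda^*\in(0,Q(y))$ such that, with $A^*:=Q(y)-\lambda^*$,\\
(i) $Q(y/s)\le Q(y)+\lambda^*(s^2-1)$ for all $s\ge1$;\\
(ii) $A^*\ge\lambda^*y^2$ if $y\le0.83$;\\
(iii) $4y\sqrt{A^*\lambda^*}>1-y^2/2$ if $y>0.83$.
\end{lemma}

\begin{lemma}\label{side}
Let $X\in\K$ have mean $0$ and variance $1$, and let $0<y\le1$. Then
$$yE[1/Y_\pm;\,Y_\pm>y]\le1-y^2/2.$$
\end{lemma}

Fix $y\in(0,1]$. Let $X\in\K$ have mean $0$ and variance $1$, and suppose that $P(|X|>y)\ge Q(y)$. We show that $\tau_X=\ell^+$ for an affine function $\ell$, so that $X$ is normal or an affine image of some $G_\alpha$. This proves part (i) of the theorem. Together with Lemma \ref{gam}, it also proves (ii) and (iii).

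For $\lambda\in[0,\lambda^*]$ take $A=Q(y)-\lambda$, and let $W_\pm$ be the functions $W$ of the two halves of $X$. By (\ref{lag}),
\begin{equation}\label{sum}
E\kappa(Y_+)+E\kappa(Y_-)\ge0.
\end{equation}
Given $x_+,x_-\in(0,y]$, let $\ell$ be the affine function that agrees with $\tau_X$ at $-x_-$ and $x_+$. By convexity, $\ell^+\ge\tau_X$ on $[-x_-,x_+]$ and $\ell^+\le\tau_X$ elsewhere. Let $X_0$ be the centered variable with kernel $\ell^+$. Its variance is $v:=\ell(0)>0$.

It suffices to choose $\lambda,x_+,x_-$ so that Lemma \ref{comp} applies to both pairs of corresponding halves of $X$ and $X_0$, and
\begin{equation}\label{three}
(\lambda=0\text{ and }v\le1)\quad\text{or}\quad(\lambda=\lambda^*\text{ and }v\ge1)\quad\text{or}\quad v=1.
\end{equation}
Indeed, Lemma \ref{comp}, (\ref{sum}) and (\ref{lag}) then give
$$
P(|X_0|>y)\ge Q(y)+\lambda(v-1),
$$
with strict inequality unless $\tau_X=\ell^+$. On the other hand, (\ref{three}) and Lemma \ref{line}(i) give
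$$
P(|X_0|>y)\le Q(y/\sqrt v)\le Q(y)+\lambda(v-1).
$$
So $\tau_X=\ell^+$. We now make the choice.

\subsection{The case $y\in(0,0.83]$}

By Lemma \ref{line}(ii), we have $A>0$ and $A\ge\lambda y^2$ for every $\lambda\in[0,\lambda^*]$. Consider each sign separately.

If $\tau_X(\pm y)=0$, take $x_\pm=y$. Then condition (b) of Lemma \ref{comp} holds.

If $\tau_X(\pm y)>0$, then $W_\pm$ is strictly decreasing on $(0,y)$ by (\ref{Wder}), and $W_\pm(0+)=\infty$. Take
$$x_\pm:=\sup\{x\in(0,y):W_\pm(x)>0\}.$$
Then condition (a) holds. Since $W_\pm(x)$ is continuous in $\lambda$ and strictly decreasing in $x$, the point $x_\pm$ depends continuously on $\lambda$.

Thus $v$ is a continuous function of $\lambda\in[0,\lambda^*]$. By the intermediate value theorem, (\ref{three}) holds for some $\lambda$.\done

\subsection{The case $y\in(0.83,1]$}

First let $\lambda=\lambda^*$, and put $m:=2\sqrt{A^*\lambda^*}$. Since $A^*/x+\lambda^*x\ge m$, we have
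$$\kappa(x)+m\le\mathbf 1_{\{x>y\}}/x.$$
Lemmas \ref{side} and \ref{line}(iii) give $E\kappa(Y_\pm)<m$ for both signs. By (\ref{sum}), it follows that $E\kappa(Y_\pm)>-m$ for both signs.

As $\kappa+m\le0$ on $(0,y]$, this forces $P(Y_\pm>y)>0$, that is, $\tau_X(\pm y)>0$. It also gives, for $0<x\le y$,
$$
W_\pm(x)\ge E[\kappa(Y_\pm)+m;\,Y_\pm>x]\ge E\kappa(Y_\pm)+m>0.
$$
So condition (a) holds with $x_+=x_-=y$ for $\lambda=\lambda^*$. By (\ref{Wzero}) it holds with the same points for $\lambda=0$. The number $v$ is the same in both cases, so one of them satisfies (\ref{three}).\done

\section{Proof of Theorem \ref{thm2}}

We use two more lemmas.

\begin{lemma}\label{expa}
For fixed $y>0$, as $\alpha\to\infty$,
$$
P_{D_\alpha}(y)=2\Phi(y)-1-\frac{2\varphi(y)\Psi(y)}{3\sqrt\alpha}+o(\alpha^{-1/2}).
$$
\end{lemma}

\begin{lemma}\label{crit}
$P_{D_\alpha}(y_1)>2\Phi(y_1)-1$ for all $\alpha>0$.
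\end{lemma}

Write $w_\alpha(x):=(\alpha+x)^{\alpha-1}e^{-x}$ for $x>0$, and $\sigma_\alpha^2:=\Var(D_\alpha)$. As $\alpha\to0$, we have $\int_0^\infty w_\alpha\to\infty$ by Fatou's lemma, and $x^2w_\alpha(x)\to xe^{-x}$ in $L^1(0,\infty)$ by dominated convergence. Hence $\sigma_\alpha\to0$.

\subsection{Proof of (i)}

Let $X\in\K_s$ have mean $0$ and variance $1$. Its two halves coincide; call them $(\tau,Y)$. The function $\tau$ is positive and nondecreasing, and $\tau(0)\le1$ by Jensen's inequality. Put $p:=P(|X|>y)$ and take $A=p-\lambda$. By (\ref{lag}), $E\kappa(Y)=0$ for every $\lambda\ge0$. We must show that $p\le\sup_\alpha(1-P_{D_\alpha}(y))$.

Suppose that $\tau(y)\le1$. Apply Lemma \ref{comp}(a) with $\lambda=0$ and $\tau_0\equiv\tau(y)$, using (\ref{Wzero}). It gives $p\le q(y/\sqrt{\tau(y)})\le q(y)$, which suffices by Lemma \ref{expa}. From now on let $\tau(y)>1$.

{\bf Step 1.} We find a chord that preserves the variance. For $0\le\beta<\tau(y)/y$, put $\ell_\beta(x):=\tau(y)+\beta(x-y)$. Let $X_\beta$ be the centered variable with kernel $\ell_\beta(|x|)$, and let $(\ell_\beta,Y_\beta)$ be its half. For $\beta>0$, $X_\beta$ has the law of $\beta D_\alpha$ with $\alpha=\ell_\beta(0)/\beta^2$. The variance of $X_\beta$ is
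$$v(\beta)=E(Y_\beta)/E(1/Y_\beta).$$
It is continuous in $\beta$, and $v(0)=\tau(y)>1$.

Let $\beta^*>0$ be the left derivative of $\tau$ at $y$. If $\beta^*<\tau(y)/y$, then $\ell_{\beta^*}\le\tau$ shows that $Y_{\beta^*}$ is stochastically smaller than $Y$, so $v(\beta^*)\le1$. Otherwise let $\beta\uparrow\tau(y)/y$; then $\alpha\to0$, so $v(\beta)\to0$. In both cases there is $\beta\in(0,\beta^*]$ with $\ell_\beta(0)>0$ and $v(\beta)=1$.

By convexity there is $x_0\in[0,y]$ such that $\ell_\beta\ge\tau$ on $[x_0,y]$ and $\ell_\beta\le\tau$ on the rest of $[0,\infty)$.

{\bf Step 2.} We choose $\lambda$ so that $(\ell_\beta-\tau)W\ge0$ on $(0,y)$. If $x_0=0$, take $\lambda=0$. Suppose that $x_0>0$. We have
$$
\kappa(x)=\frac{\mathbf 1_{\{x>y\}}-p}{x}-\lambda\left(x-\frac1x\right),
$$
and $x-1/x$ is increasing. So $W(x_0)$ is a strictly decreasing affine function of $\lambda$, and it is positive at $\lambda=0$. Choose $\lambda>0$ with $W(x_0)=0$. Then
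$$
0=E\kappa(Y)=E[\kappa(Y);\,Y\le x_0]+\kappa(x_0)P(Y>x_0).
$$
If $A\ge0$, then $\kappa<0$ on $(0,y]$, which contradicts this identity. Hence $A<0$. By (\ref{Wder}), $W$ is increasing on $(0,y)$, and so it has the required signs.

Lemma \ref{comp}(a) now gives $E\kappa(Y_\beta)\ge0$. Since $v(\beta)=1$, (\ref{lag}) yields
$$p\le P(|X_\beta|>y)=1-P_{D_\alpha}(y).$$
This proves (i).\done

\subsection{Proof of (ii)}

If $y>y_1$, then $\Psi(y)>0$, and $T_s(y)<2\Phi(y)-1$ by Lemma \ref{expa}.

Conversely, let $f$ be the density of $D_\alpha/\sigma_\alpha$. Its kernel is $a+\beta|x|$ for some $a,\beta>0$. By (\ref{dens}),
$$
\left(\ln\frac f\varphi\right)'(x)=\frac{\beta x^2+(a-1)x-\beta}{a+\beta x},\qquad x>0.
$$
So $f/\varphi$ first decreases and then increases, and $\{x>0:f(x)<\varphi(x)\}$ is an interval. Consider
$$
\Delta(y):=P_{D_\alpha}(y)-(2\Phi(y)-1)=2\int_0^y(f-\varphi).
$$
It is increasing, decreasing and increasing on three consecutive intervals, and $\Delta(0)=\Delta(\infty)=0$. Thus $\Delta\le0$ on the last interval. Since $\Delta(y_1)>0$ by Lemma \ref{crit}, we get $\Delta\ge0$ on $[0,y_1]$. Part (i) and Lemma \ref{expa} now give $T_s(y)=2\Phi(y)-1$ for $y\le y_1$.\done

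\subsection{Proof of (iii)}

By (i), $y^2(1-T_s(y))=\sup_\alpha L_\alpha(y\sigma_\alpha)$, where
$$
L_\alpha(u):=\frac{u^2\int_u^\infty w_\alpha(x)\,dx}{\int_0^\infty x^2w_\alpha(x)\,dx}.
$$
The $L^1$ convergence noted above shows that, as $\alpha\to0$, $L_\alpha(u)\to u^2\int_u^\infty x^{-1}e^{-x}dx$ uniformly in $u>0$. For fixed $u$ and large $y$ we can solve $y\sigma_\alpha=u$, with $\alpha\to0$ as $y\to\infty$. This gives the lower bound.

For the upper bound, fix $\alpha_0>0$. The variable $D_\alpha/\sqrt\alpha$ has kernel $1+|x|/\sqrt\alpha$, so its variance is at least $1$. In terms of its half, its fourth moment is $E(Y^3)/E(1/Y)$, which decreases in $\alpha$. By Markov's inequality, $\sup_{\alpha\ge\alpha_0}L_\alpha(y\sigma_\alpha)=O(y^{-2})$. Let $y\to\infty$ and then $\alpha_0\to0$.\done

\section{Proofs of the lemmas and of Proposition \ref{prop}}

We twice use a classical sharpening of Markov's inequality. Suppose that $p\ge0$, that $p\ge p(t)$ on $(0,t]$, and that $p\le p(t)$ on $[t,\infty)$. Then
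\begin{equation}\label{markov}
2t\int_t^\infty p(x)\,dx\le\int_0^\infty xp(x)\,dx.
\end{equation}
Indeed, the function $x-2t\mathbf 1_{\{x>t\}}$ has integral $0$ over $(0,2t)$, its product with $p(x)-p(t)$ is nonnegative there, and it is positive beyond $2t$.

\subsection{Proof of Lemma \ref{comp}}

In case (b), both variables lie in $(0,y]$, where $\kappa$ is strictly increasing, and $Y_0$ is stochastically larger than $Y$. The claim follows.

In case (a), let $S,S_0$ be the survival functions of $Y,Y_0$, and let $p_0$ be the density of $Y_0$. Thus $xS_0=\tau_0p_0$. Where $\tau>0$, put
$$U(x):=E[\kappa(Y)\mid Y>x]=\kappa(x)+W(x)/S(x).$$
Then $U'=xW/(\tau S)$, and hence, almost everywhere,
$$
(S_0U)'=p_0\frac{(\tau_0-\tau)W}{\tau S}-p_0\kappa.
$$
Take $z\ge y$ with $\tau(z)>0$. On $(z,\infty)$, $\kappa$ is decreasing and the hazard rate of $Y_0$ is at least that of $Y$. So $S_0(z)U(z)\le E[\kappa(Y_0);\,Y_0>z]$. Integrating over $(0,z)$, we get
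$$
E\kappa(Y_0)-E\kappa(Y)\ge\int_0^zp_0\frac{(\tau_0-\tau)W}{\tau S}\,dx.
$$
The integrand is nonnegative on $(0,y)$ by assumption. It is nonnegative on $(y,z)$ because $W<0$ there.

By (\ref{Wder}), $W$ has at most two zeros in $(0,y)$. Since $z$ is arbitrary, equality forces $\tau_0=\tau$ wherever both are positive. By continuity they then agree everywhere.\done

\subsection{Proof of Lemma \ref{gam}}

Let $0<y\le1$. If $\alpha\le y^2$, then $G_\alpha$ has a decreasing density, and (\ref{markov}) gives
\begin{equation}\label{small}
1-P_{G_\alpha}(y)\le P(G_\alpha>2\alpha)\le\tfrac14<q(y).
\end{equation}

Now let $\alpha>y^2$ and $b:=\alpha^{-1/2}$. Let $f$ be the density of $b(G_\alpha-\alpha)$. For $|x|\le y$,
$$
f(x)=\frac{C_\alpha}{\sqrt{2\pi}}(1+bx)^{\alpha-1}e^{-x/b}
=C_\alpha\varphi(x)\exp\Big(\sum_{n\ge1}(-b)^nc_n(x)\Big),
$$
where
$$
c_n(x):=\frac{x^n}n-\frac{x^{n+2}}{n+2},\qquad
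C_\alpha:=\frac{\sqrt{2\pi}\,\alpha^{\alpha-1/2}e^{-\alpha}}{\Gamma(\alpha)}.
$$
By Stirling's formula, $C_\alpha>e^{-b^2/12}$ and $C_\alpha=1-b^2/12+O(b^4)$.

On $[0,1]$ all $c_n$ are nonnegative, and $c_4\ge x^4/12\ge c_1^4/12$. Also $\ln\cosh t\ge t^2/2-t^4/12$. Separating even and odd $n$, we obtain for $0\le x\le y$
$$
\frac{f(x)+f(-x)}{2\varphi(x)}\ge C_\alpha e^{b^2c_2+b^4c_4}\cosh(bc_1)>e^{b^2u(x)}\ge1+b^2u(x),
$$
where
$$u:=c_2+\frac{c_1^2}2-\frac1{12}=\frac{x^6}{18}-\frac{7x^4}{12}+x^2-\frac1{12}.$$
As $b\to0$, the two ends of this chain differ by $O(b^4)$, uniformly in $x$. Multiplying by $2\varphi$ and integrating gives
$$
P_{G_\alpha}(y)>2\Phi(y)-1+\frac{y\varphi(y)}{18\alpha}\,(11y^2-2y^4-3),
$$
and the two sides differ by $O(\alpha^{-2})$ as $\alpha\to\infty$.

The polynomial $11y^2-2y^4-3$ is negative on $(0,y_0)$ and nonnegative on $[y_0,1]$. Together with (\ref{small}), this proves all the claims except $Q(y)<1$. That one follows from (\ref{small}), since $P_{G_\alpha}(y)$ is positive, continuous in $\alpha$, and has a positive limit as $\alpha\to\infty$.\done

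\subsection{Proof of Lemma \ref{line}}

{\bf Step 1.} Let $y\le y_0$ and $s\ge1$. Let $X_1$ be a centered Gamma variable with variance $s^2$ and kernel $\ell^+$. Let $X_2$ be the one with kernel $\ell^+/s^2$, which has variance $1$. Write $f_i,g_i$ for the corresponding functions $f,g$.

The variables $Y_\pm$ of $X_2$ are stochastically smaller than those of $X_1$, that is, $g_2/g_2(0)\le g_1/g_1(0)$. Since $1/g(0)=E(1/Y_+)+E(1/Y_-)$, we also have $g_2(0)\le g_1(0)$. So $g_2\le g_1$, and $f_2\le s^2f_1$. Therefore
$$1-Q(y)\le P(|X_2|\le y)\le s^2P(|X_1|\le y).$$
As the shape parameter of $X_1$ is arbitrary,
$$
Q(y/s)\le1-\frac{1-Q(y)}{s^2}\le Q(y)+(1-Q(y))(s^2-1).
$$
Thus (i) holds with $\lambda^*:=1-Q(y)$. We have $0<\lambda^*\le1-q(y_0)<0.41$ and $y^2<0.29$. So $\lambda^*(2+y^2)<1$, which gives (ii).

{\bf Step 2.} Let $y_0<y\le1$. Put $B:=\max\{0.12,\,y^3\varphi(y)\}$ and $\lambda^*:=B/y^2$. Statement (i) becomes
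$$
Q(z)\le q(y)+B(z^{-2}-y^{-2}),\qquad 0<z\le y.
$$
For $z\ge y_0$ we have $Q(z)=q(z)$, whose derivative with respect to $z^{-2}$ is $z^3\varphi(z)\le B$. This proves the inequality for such $z$. Step 1, applied at $y_0$, extends it to $z<y_0$, because $y_0^2(1-q(y_0))<0.29\cdot0.41<0.12$.

{\bf Step 3.} Let $y_0<y\le0.83$. Statement (ii) becomes $q(y)/(1+y^{-2})\ge B$. The left side is log-concave, with values $0.132\ldots$ at $y_0$ and $0.165\ldots$ at $0.83$. So it exceeds $0.12$. It exceeds $y^3\varphi(y)$ as well, since $q/\varphi$ is decreasing and
$$
\frac{q(y)}{\varphi(y)}\ge\frac{q(0.83)}{\varphi(0.83)}>1.43>y(1+y^2).
$$

{\bf Step 4.} Let $0.83\le y\le1$. Then $A^*=q(y)-y\varphi(y)$ and $B=y^3\varphi(y)$. Their second derivatives are $y(5-y^2)\varphi(y)$ and $y(1-y^2)(6-y^2)\varphi(y)$, so both functions lie above their tangents at $0.9$. To five decimals, these tangents are
$$
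0.12864-0.58273(y-0.9)\quad\text{and}\quad0.19398+0.47201(y-0.9).
$$
Both are positive on $[0.83,1]$. Four times their geometric mean is a concave function, which exceeds $0.66$ at $0.83$ and $0.52$ at $1$. The function $1-y^2/2$ lies below its tangent at $0.83$, whose values at these two points are less than $0.656$ and $0.515$. Hence $4\sqrt{A^*B}>1-y^2/2$, which is (iii).\done

\subsection{Proof of Lemma \ref{side}}

By (\ref{dens}), $f'/f=-(x+\tau_X')/\tau_X$ almost everywhere on $J$. Since $x+\tau_X'$ is increasing, $f$ is unimodal. Put $p(x):=f(\pm x)/g(0)$. Then
$$
\int_0^\infty xp(x)\,dx=1,\qquad E[1/Y_\pm;\,Y_\pm>y]=\int_y^\infty p(x)\,dx.
$$
Jensen's inequality gives $\tau_X(0)\le E\tau_X(X)=1$, so $p(0)=1/\tau_X(0)\ge1$.

If $p(y)\ge p(0)$, then $p\ge1$ on $[0,y]$, and
$$y\int_y^\infty p(x)\,dx\le1-\int_0^yxp(x)\,dx\le1-y^2/2.$$
If $p(y)<p(0)$, then (\ref{markov}) applies with $t=y$. It gives the bound $1/2$, which is at most $1-y^2/2$.\done

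\subsection{Proof of Lemma \ref{expa}}

Let $\alpha\ge1$, $b:=\alpha^{-1/2}$ and $V:=b|D_\alpha|$. The kernel of $bD_\alpha$ is $1+b|x|$. So $V$ has density $p_b/M$, where
$$
p_b(x):=\frac1{1+bx}\exp\left(-\int_0^x\frac{t\,dt}{1+bt}\right),\qquad M:=\int_0^\infty p_b(x)\,dx.
$$
Since $\int_0^\infty xp_b(x)\,dx=1$,
\begin{equation}\label{var}
\sigma^2:=E(V^2)=1+bE(V)=1+b/M.
\end{equation}
At $b=0$ we have $p_0=e^{-x^2/2}$ and $\partial_bp_b=(x^3/3-x)e^{-x^2/2}$. For $0\le b\le1$ we have $|\partial_bp_b|\le(x^3/3+x)(1+x)e^{-x}$, so we may differentiate under the integral sign. Uniformly in $t\ge0$, as $b\to0$,
$$
c\int_t^\infty p_b(x)\,dx=q(t)+\tfrac23b(t^2-1)\varphi(t)+o(b).
$$
In particular, $cM=1-cb/3+o(b)$ and $\sigma=1+cb/2+o(b)$. Therefore
$$
P(V>y\sigma)=q(y)+b\left[\tfrac13cq(y)-cy\varphi(y)+\tfrac23(y^2-1)\varphi(y)\right]+o(b).
$$
The bracket equals $\frac23\varphi(y)\Psi(y)$.\done

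\subsection{Proof of Lemma \ref{crit}}

Write $y=y_1$. Then $q(y)>0.114$ and $h(y)>2$. The equation $\Psi(y)=0$ says that
\begin{equation}\label{k}
k:=1-\frac c{h(y)}=y^2-\frac32cy=0.602\ldots.
\end{equation}
We use the fact that $h$ is increasing and convex \cite{Sam}, and the identity $h'(x)=h(x)(h(x)-x)$.

{\bf Step 1.} Let $\alpha\le1$. Then $w_\alpha$ is completely monotone, so by Bernstein's theorem $D_\alpha$ is a mixture of centered Laplace variables. Since $z^2e^{-\sqrt2z}\le2e^{-2}$ for $z>0$, every centered Laplace variable $L$ satisfies
$$t^2P(|L|>t)\le2e^{-2}E(L^2),\qquad t>0.$$
This inequality passes to mixtures. Hence $1-P_{D_\alpha}(y)\le2e^{-2}/y^2<0.109<q(y)$.

{\bf Step 2.} From now on let $\alpha\ge1$, and keep the notation $b,V,M,\sigma$ of the previous proof. Put
$$
\eps:=\frac b3,\qquad r:=\frac1{1+2\eps/3},\qquad d:=r\eps.
$$
Then $0<\eps\le1/3$, $0<d\le3/11$ and $r=1-2d/3\ge9/11$. Following the cube root transformation of Wilson and Hilferty \cite{WH}, define $\xi\ge0$ by $1+bV=(1+\eps\xi)^3$. Thus
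$$V=\xi+\eps\xi^2+\eps^2\xi^3/3.$$
The density of $\xi$ is $j/M$, where $j(0)=1$ and
$$
-\frac{j'(x)}{j(x)}=x+\eps\,\frac{1+\eps x^3/3}{1+\eps x}\ge x+d,\qquad x\ge0.
$$
The inequality holds because $(1+\eps x^3/3)(1+2\eps/3)\ge1+\eps(x^3+2)/3\ge1+\eps x$. So the ratio of $j(x)$ to $e^{-x^2/2-dx}$ decreases from the value $1$. It follows that
\begin{equation}\label{lr}
M\le\frac1{h(d)},\qquad P(\xi>t)\le\frac{\bar\Phi(t+d)}{\bar\Phi(d)}\quad(t\ge0).
\end{equation}

{\bf Step 3.} We bound $\sigma$ from below. Convexity gives $h(d)\ge c+c^2d$. By (\ref{var}) and (\ref{lr}),
$$
\sigma^2\ge\sigma_0^2:=1+3c\eps+3c^2\eps d=\left(1+\tfrac32c\eps\right)^2+3c^2\eps^2\left(r-\tfrac34\right).
$$
Here $1+\frac32c\eps\le\sigma_0<\sqrt2$, and $3c^2y/(2\sqrt2)>1.06$. Hence
\begin{equation}\label{sig}
y\sigma\ge y+\tfrac32cy\eps+r\eps^2\left(1.06-\frac{0.795}r\right).
\end{equation}

{\bf Step 4.} We bound a quantile of $\xi$ from above. For $0\le x\le3/11$, define $s(x)$ by $\bar\Phi(s(x))=q(y)\bar\Phi(x)$. Then $s(0)=y$ and $s'=h(x)/h(s)$. So $s\ge y$, $s'(0)=1-k$, and
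$$
s''=\frac{h'(x)-h'(s)s'^2}{h(s)}<\frac{h'(0.28)}2<0.35.
$$
Put $t:=y-kd+0.175d^2$. Then $t+d>s(d)$, and (\ref{lr}) gives $P(\xi>t)<q(y)$. It remains to prove that
\begin{equation}\label{goal}
t+\eps t^2+\eps^2t^3/3\le y\sigma,
\end{equation}
for then $1-P_{D_\alpha}(y)=P(V>y\sigma)\le P(\xi>t)<q(y)$.

{\bf Step 5.} By (\ref{k}) and $d=\eps-\frac23r\eps^2$, the left side of (\ref{goal}) equals
$$
y+\tfrac32cy\eps+r\eps^2\left[\tfrac23k+0.175r-(k-0.175d)(y+t)+\frac{t^3}{3r}\right].
$$
Since $t\ge y-kd$, we have $(k-0.175d)(y+t)\ge2ky-(0.35y+k^2)d$. In view of (\ref{sig}), it is enough to show that
$$
N(d):=\tfrac23k+0.175r-2ky+(0.35y+k^2)d+\frac{t^3/3+0.795}{r}\le1.06.
$$
For $t,r>0$, the last term is jointly convex in $(t,r)$ and increasing in $t$. Moreover, $t$ is convex in $d$ and $r$ is affine in $d$. So $N$ is convex on $[0,3/11]$. At the endpoints, $N(0)<0.79$ and $N(3/11)<1.051$. This proves (\ref{goal}).\done

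\subsection{Proof of Proposition \ref{prop}}

(i) We may fix location and scale, and change sign. The normal, Gamma, Laplace and Student kernels were given above. Below, $\eta$ is a standard exponential variable and $Z$ is a standard normal variable.

\begin{itemize}
\item The $F(d_1,d_2)$ distribution and the Pareto distribution on $(1,\infty)$ with index $a$ have the convex quadratic kernels
$$\frac{2x(d_1x+d_2)}{d_1(d_2-2)}\qquad\text{and}\qquad\frac{x(x-1)}{a-1}.$$

\item The logistic kernel is $\psi(x)+\psi(-x)$, where $\psi(x)=(1+e^x)\ln(1+e^{-x})$. With $u=e^x$, we have $\psi''(x)=u\ln(1+1/u)-u/(1+u)\ge0$.

\item The variable $\ln\eta$ is a reflected Gumbel variable. With $\omega(t):=(1-e^{-t})/t$, its kernel is
$$
e^{-x}E\ln(1+e^x/\eta)=\int_0^1E\frac1{se^x+\eta}\,ds=\int_0^\infty\frac{\omega(te^x)}{1+t}\,dt.
$$
By integration by parts, the derivative is $-\int_0^\infty\omega(te^x)(1+t)^{-2}dt$. This is increasing, since $\omega$ is decreasing.

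\item The log-normal variable $e^{sZ}$ has kernel $se^{s^2/2}\int_0^sx^{1+u/s}e^{-u^2/2}du$, a mixture of convex powers.

\item The inverse Gaussian distribution with mean $1$ and shape $a$ has kernel $2a^{-1/2}x^{3/2}/h(z)$, where $z=(1+x)\sqrt{a/x}$. Since $1/h(z)=E[z/(z^2+Z^2)]$, this equals
$$
2E\,\frac{x^2(1+x)}{a(1+x)^2+Z^2x}.
$$
For $Z\ne0$ the denominator has two negative roots, one on each side of $-1$. So the fraction is a positive combination of two convex functions of the form $x^2/(x+\rho)$, $\rho>0$.

\item The Weibull variable $\eta^a$, $a\ge1$, has kernel $a^2\int_0^1E[x(sx^{1/a}+\eta)^{a-1}]\,ds$. The expression in brackets has the increasing derivative
$$(sx^{1/a}+\eta)^{a-1}\left(1+\frac{a-1}a\cdot\frac{sx^{1/a}}{sx^{1/a}+\eta}\right).$$
\end{itemize}

(ii) Formula (\ref{dens}) defines a centered $X_n\in\K_s$ with kernel $1+n(|x|-1)^+$. Let $Y_n$ be the variable in its half. The unnormalized density $f/g(0)$ equals $e^{-x^2/2}$ on $[-1,1]$. Its mass outside this interval is $2E[1/Y_n;\,Y_n>1]$. This tends to $0$, because $P(1<Y_n\le x)\to0$ for every $x>1$.

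So $X_n$ converges in law to a normal variable conditioned to lie in $[-1,1]$. The limit is bounded and nondegenerate, hence not infinitely divisible. Infinite divisibility is preserved by weak limits, so $X_n$ is not infinitely divisible for large $n$.\done

\end{document}
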